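# Minimax Rates for Regression on a Gaussian Functional Covariate with Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax cost of responses missing at random (MAR) in regression on a Gaussian functional covariate. The response is bounded, the regression operator has Hölder smoothness $s\in(1,2]$, and it is estimated at a typical curve. The propensity, that is, the probability of observing the response, is unknown and at least $\pi$. Suppose that the covariance eigenvalues are of order $j^{-2a}$, $a>1/2$, and put $h_n=(\log n)^{-(a-1/2)}$ and $\kappa=1+\log(1/\pi)$. For $\kappa=o(\log n)$, the minimax risk has exact order

$$h_n^s\,\max\Big\{1,\frac{\kappa^{2s}}{(\log n)^{s+1}}\Big\}^{\frac{2a-1}{4a}},$$

whereas its order is $h_n^s$ if the propensity is known. Thus the rate can deteriorate although $n^{1-o(1)}$ responses are observed. For certain eigenvalues at the edge of summability, every fixed $\pi<1$ removes the whole benefit of smoothness above one. For polynomial eigenvalues, regular complete-case local linear estimators with deterministic tuning lose a power of the rate already at $\pi=1/2$. We prove this for the Gaussian kernel with linear locating functions, and, if $s>1+1/(2a)$, for every kernel with a fixed number of locating functions. A combination of two local linear fits restores the optimal rate at fixed $\pi$. The upper bounds for polynomial eigenvalues extend to an unknown covariance operator and to polynomially absolutely regular data.

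**Keywords:** functional data analysis; local linear estimation; missing at random; minimax rate; balancing weights

**MSC:** 62G08; 62R10; 62D10; 62C20

## 1. Introduction

Nonparametric regression on a curve has mostly been studied through local averages [2] and their local linear refinements. The method of [3] fits a slope along one locating function, while those of [4–6] fit slopes in many directions. Ref. [7] showed that the pointwise risk cannot decay like a power of $n$, and refs. [8,9] found logarithmic minimax rates for Hölder smoothness at most one. Polynomial rates are possible for supersmooth operators [10], and integrated risks under Gaussian inputs are studied in [11,12]. These works assume that all responses are observed.

For a finite-dimensional covariate, MAR responses do little harm when the propensity is bounded below. Discarding incomplete pairs only reweights the design, local linear smoothers adapt to the design [13], and complete-case procedures are efficient in many models [14,15]. Kernel methods for functional covariates with MAR responses were developed in [16,17]. Baghli, Bouanani and Bouzebda [1] analysed the complete-case version of the estimator of [3]. They asked for minimax lower bounds under MAR, and whether their estimator is minimax efficient.

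We answer both questions for Gaussian covariates, and the answers differ from the finite-dimensional ones.

- Not knowing the propensity can change the minimax rate. For polynomial eigenvalues and $\log(1/\pi)=o(\log n)$, we find the exact rate. It has a transition at $\log(1/\pi)\asymp(\log n)^{(s+1)/(2s)}$ (Theorem 1). For certain slowly decaying eigenvalues, the rate changes at every fixed $\pi<1$ (Theorem 2).
- For polynomial eigenvalues and a Lipschitz gradient, the estimator of [1] is not rate optimal under MAR. This holds for every deterministic kernel, bandwidth and locating function satisfying a regularity condition (Theorem 3).
- For polynomial eigenvalues and fixed $\pi$, two local linear fits, centred away from the target, suffice to attain the optimal rate (Theorem 4).

The complete-data rate $h_n^s$ serves only as a benchmark, and we include its short proof.

The mechanism is geometric. The nearest sample curves lie at distance about $h_n$ from the target, and their high frequencies are nearly orthogonal to those of the target. An error smaller than $h_n$ therefore requires extrapolation with a long lever. This lever multiplies any bias that the propensity creates in a local average.

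Several tools are borrowed. Correlating the fine structure of the propensity with that of the regression function is the idea of [18,19], where the target is a mean. Our random bumps are modelled on padded random partitions [20]. The upper bound uses balancing weights [21], found by the boosting argument of [22], which was applied to reweighting in [23]. Hermite truncation by a weighted degree appears in [24]. The main new step is a transport estimate, Lemma A2, which shows that the bias surviving the balancing has the same order as the bias hidden by the random bumps.

Section 2 describes the model and the estimators. Section 3 states the results, Section 4 specializes them to Brownian motion, and Section 5 lists what remains open. Proofs are in Appendix A, and the known results that they use are in Appendix B.

## 2. The MAR Model and the Estimators

Let $X$ be a centred Gaussian element of a separable Hilbert space $\mathcal F$, with law $P$ and covariance operator $\Sigma$. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the eigenvalues of $\Sigma$ and $(e_j)$ an orthonormal basis of eigenvectors. We write $z_j=\langle z,e_j\rangle$, $\Pi_kz=\sum_{j\le k}z_je_j$ and $z_{>k}=z-\Pi_kz$.

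We observe $n$ copies of $(X,\varrho,\varrho Y)$, where $\varrho\in\{0,1\}$, $|Y|\le1$ and

$$\mathbb E(Y\mid X)=r(X),\qquad \mathbb P(\varrho=1\mid X,Y)=p(X).$$

Except in Section 3.5, the copies are independent and $P$ is known. For $1<s\le2$, let $\mathcal R_s$ be the class of Fréchet differentiable functions with

$$|r|\le1,\qquad\|\nabla r\|\le1,\qquad\|\nabla r(z)-\nabla r(z')\|\le\|z-z'\|^{s-1}.$$

Such functions satisfy

$$|r(z+v)-r(z)-\langle\nabla r(z),v\rangle|\le\|v\|^s.\tag{1}$$

For a target curve $x$, the minimax risk is

$$R_n(\pi)=\inf_{\widehat r}\ \sup\ \mathbb E|\widehat r-r(x)|,$$

where the supremum is over all laws as above with $r\in\mathcal R_s$ and $\pi\le p\le1$. Let $R_n^*(\pi)$ be the same quantity when $\widehat r$ may depend on $p$. All estimators of $r(x)$ are clipped to $[-1,1]$, which can only reduce their risk.

**Complete-case local linear estimators.** Let $W\ge0$ be a weight function with $\mathbb EW(X)=1$, typically proportional to $K(\|z-x\|/b)$. Let $\beta_1,\dots,\beta_d$ be locating functions with $\beta_k(x,x)=0$. The estimator is the intercept $\widehat c_0$ in

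$$\min_{c}\ \sum_{i=1}^n\varrho_iW(X_i)\Big(Y_i-c_0-\sum_{k=1}^dc_k\beta_k(X_i,x)\Big)^2.\tag{2}$$

The case $d=1$ is the estimator of [1]. We call $\beta_k$ linear if $\beta_k(z,x)=\langle\theta_k,z-x\rangle$.

**Two-centre estimators.** Given integers $D\le J$, put

$$\Lambda=\sqrt{J/D},\qquad m_0=\Pi_Dx,\qquad m_1=m_0+(\Pi_Jx-m_0)/\Lambda.$$

For $i=0,1$, let $Q_i$ be the Gaussian law with mean $m_i$ and independent coordinates of variances $c_j=\min(\lambda_j,\lambda_D)$. The density $W_i=dQ_i/dP$ depends only on the first $J$ coordinates. Given estimates $\widehat I_i$ of $Q_ir=\int r\,dQ_i$, we set

$$\widehat r=\widehat I_0+\Lambda(\widehat I_1-\widehat I_0).\tag{3}$$

The *two-centre local linear estimator* uses the following $\widehat I_i$: fit an affine function of $\Pi_JX$ to the complete cases by least squares with weights $W_i$, and evaluate it at $m_i$.

## 3. Main Results

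### 3.1. Assumptions and Notation

Put

$$\ell=\log n,\qquad T(k)=\Big(\sum_{j>k}\lambda_j\Big)^{1/2},\qquad h_n=T(\lceil\ell\rceil),\qquad\kappa=1+\log(1/\pi).$$

The level $\pi$ may depend on $n$. Relations $\lesssim$ and $\asymp$ hold for large $n$, with constants independent of $n$, $r$ and $p$. In (3) we always take $D=\lfloor\epsilon_0\ell\rfloor$, with $\epsilon_0>0$ a sufficiently small constant.

**(H.1)** One of the following holds:

(a) $\lambda_j\asymp j^{-2a}$ with $a>1/2$, so that $h_n\asymp\ell^{-(a-1/2)}$;

(b) $\lambda_j\asymp j^{-1}\log^{-1-2\vartheta}(j+1)$ with $\vartheta>0$, so that $h_n\asymp(\log\ell)^{-\vartheta}$.

**(H.2)** The target satisfies $k^{-1}\sum_{j\le k}x_j^2/\lambda_j\to1$.

The next condition concerns only the estimator (2). Put $\mu=WP$.

**(H.3)** The functions $W$ and $\beta_k$ are deterministic, but may depend on $n$. The span of $1,\beta_1,\dots,\beta_d$ has an orthonormal basis $\varphi=(1,\varphi_1,\dots,\varphi_d)$ in $L^2(\mu)$. For some $\epsilon>0$,

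$$\sup W\le n^{1-\epsilon},\qquad\int|\varphi|^4\,d\mu=n^{o(1)}.$$

### 3.2. Comments on the Conditions

Condition (H.2) holds for $P$-almost every $x$, by the strong law of large numbers. It describes prediction at a new curve.

For the uniform kernel, the first bound in (H.3) says that the ball contains at least $n^\epsilon$ observations on average. The second holds if $K$ is nonincreasing and log-concave, the locating functions are linear and $d=n^{o(1)}$, because $\mu$ is then log-concave.

We allow every measurable propensity. Requiring continuity, as in [1], changes none of the worst-case risks. Indeed, for fixed $n$ the law of the data is continuous in total variation as a function of $p\in L^1(P)$, and continuous propensities are dense.

### 3.3. The Minimax Rate

**Theorem 1.** *Assume (H.1a), (H.2) and $\kappa=o(\log n)$. Then*

$$R_n^*(\pi)\asymp h_n^s,\qquad R_n(\pi)\asymp h_n^s\,\max\Big\{1,\frac{\kappa^{2s}}{(\log n)^{s+1}}\Big\}^{\frac{2a-1}{4a}}.$$

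Throughout this range $\log(n\pi)\sim\log n$, so the loss is not explained by the number of observed responses. For rougher covariates it occurs however few responses are missing.

**Theorem 2.** *Assume (H.1b) and (H.2), and fix $\pi\in(0,1)$. Then*

$$R_n^*(\pi)\asymp(\log\log n)^{-s\vartheta},\qquad R_n(\pi)\asymp(\log\log n)^{-\vartheta}.$$

Both theorems follow from four lemmas, in which (H.1) and (H.2) are assumed.

**Lemma 1.** *There is $C_0$, independent of $\epsilon_0$ and $J$, such that $\mathbb EW_i(X)^3\le e^{C_0D}$. For $r\in\mathcal R_s$,*

$$|r(x)-Q_0r-\Lambda(Q_1r-Q_0r)|\lesssim h_n^s+T(J).$$

**Lemma 2.** *We have $R_n(\pi)\ge R_n^*(\pi)\gtrsim h_n^s$.*

**Lemma 3.** *Suppose that $\kappa\le\ell$ and that $\pi$ is bounded away from $1$. Put $\omega_n=\kappa(\lambda_{\lceil\ell\rceil}/\ell)^{1/2}$. There are $c,C>0$ such that, for large $n$,*

$$R_n(\pi)\ge c\,T(J)-C\omega_n^s\qquad\text{whenever }\lambda_J\le c\,\omega_n^{2s}/\ell.$$

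**Lemma 4.** *Assume (H.1a), $\sqrt D\le\kappa=o(\ell)$ and $D\le J\le\ell^4$, and let $\omega_n$ be as in Lemma 3. There are estimators $\widehat I_i$ such that, uniformly over $r\in\mathcal R_s$ and $p\ge\pi$,*

$$|\widehat I_i-Q_ir|\lesssim\omega_n^s\qquad\text{with probability }1-O(1/n).$$

### 3.4. Local Linear Estimators

**Theorem 3.** *Assume (H.1a) and (H.2). Let $\Delta_n$ be the maximal risk of the estimator (2) over $r\in\mathcal R_s$ and $1/2\le p\le1$.*

*(i) If (H.3) holds and $d$ is fixed, then $\Delta_n\gtrsim h_n^{1+1/(2a)}$.*

*(ii) If (H.3) holds, $W(z)\propto\exp(-\|z-x\|^2/2b^2)$ and the locating functions are linear, then $\Delta_n\gtrsim h_n^{s-(s-1)/(2a)}$. Here $d$ may grow with $n$.*

*(iii) Take the Gaussian kernel with $b^2=\lambda_D$ and the single locating function*

$$\beta(z,x)=\sum_{j\le J}\frac{x_j(z_j-x_j)}{\lambda_j},\qquad J=\lceil D^s\rceil.$$

*Then the risk is $O(h_n^s)$ uniformly over $r\in\mathcal R_s$ and constant propensities $p\in[1/2,1]$.*

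The estimator in (iii) also falls under (ii). It is therefore optimal when responses are missing completely at random, and suboptimal under MAR for every $s>1$.

**Theorem 4.** *Assume (H.1a) and (H.2), and fix $\pi>0$. With $J=\lceil D^s\rceil$, the two-centre local linear estimator has risk $O(h_n^s)$, uniformly over $r\in\mathcal R_s$ and $\pi\le p\le1$.*

### 3.5. Dependent Data and Unknown Covariance

**Theorem 5.** *Assume (H.1a) and (H.2). Let $(X_i,\varrho_i,Y_i)$ be strictly stationary, with the marginal law of Section 2 and absolute regularity coefficients $O(k^{-\tau})$ for some $\tau>0$. Then the upper bound for $R_n(\pi)$ in Theorem 1, and the bound of Theorem 4, are attained by estimators that do not use $\Sigma$. They use only $s$, $a$, $\tau$, $\pi$ and the constants in (H.1a).*

## 4. Example: Brownian Covariates

For Brownian motion in $L^2[0,1]$ we have $a=1$. Table 1 gives the results for $s=2$ at almost every path.

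**Table 1.** Worst-case risks for a regression operator with Lipschitz gradient.

| Propensity | Procedure | Order of the risk |
|---|---|---|
| Known, $\kappa=o(\log n)$ | Minimax | $(\log n)^{-1}$ |
| Unknown, $\kappa=o(\log n)$ | Minimax | $(\log n)^{-1}+\kappa(\log n)^{-7/4}$ |
| Constant, $p\ge1/2$ | (2), as in Theorem 3(iii) | $(\log n)^{-1}$ |
| Unknown, $p\ge1/2$ | (2), under (H.3) with $d$ fixed | at least $(\log n)^{-3/4}$ |
| Unknown, $p\ge1/2$ | Two-centre local linear | $(\log n)^{-1}$ |

## 5. Concluding Remarks

In the models studied here, an unknown propensity affects pointwise estimation through the bias, and it can change the minimax rate.

The results have limits. The covariate is Gaussian and $s\le2$. Ergodicity alone, which is the framework of [1], is not covered by Theorem 5. The lower bounds use binary responses, so they do not address a model with known Gaussian errors. Theorem 3 does not cover data-driven tuning. Finally, the estimator of Lemma 4 searches a very large finite set, and we do not know an efficient procedure with the same rate.

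## Appendix A

Conditions (H.1) and (H.2) imply, by summation over dyadic blocks, that for large $k$

$$\begin{gathered}\lambda_{2k}\asymp\lambda_k,\qquad T(2k)\asymp T(k),\qquad k\lambda_k\lesssim T(k)^2,\qquad\|x_{>k}\|\asymp T(k),\\ \sum_{j\le k}\log(\lambda_j/\lambda_k)\lesssim k,\qquad\sum_{j\le k}x_j^2/\lambda_j\lesssim k.\end{gathered}\tag{A1}$$

Under (H.1a) we also have $T(k)^2\asymp k\lambda_k$.

In the lower bounds, $Y\in\{-1,1\}$. We use the following consequence of Markov's inequality. Suppose that a model with $r(x)=0$ and a mixture of models with $r(x)\ge2\delta$ give laws of the data within total variation $1/2$. Then every estimator has maximal risk at least $\delta/4$.

**Lemma A1.** *Let $\mathbb EW(X)=1$, and let $\varphi=(1,\varphi_1,\dots,\varphi_d)$ be orthonormal in $L^2(WP)$. Suppose that $p\ge\pi$, and put $B=\mathbb E[W^2|\varphi|^4]$. Let $\widehat\alpha$ be the coefficient vector of the complete-case least squares fit on $\varphi$ with weights $W$, and let $\alpha$ be its population version. For $0<t\le\pi/2$,*

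$$\mathbb P(|\widehat\alpha-\alpha|>4t/\pi^2)\le2B/(nt^2).$$

**Proof.** We have $\alpha=G^{-1}U$, where $G=\mathbb E[\varrho W\varphi\varphi^\top]\succeq\pi I$ and $U=\mathbb E[\varrho W\varphi Y]$. Bessel's inequality gives $|U|\le1$. The empirical versions of $G$ and $U$ have mean squared Frobenius error at most $B/n$. If both errors are at most $t$, then $|\widehat\alpha-\alpha|\le(2/\pi)(t+t/\pi)$. □

**Proof of Lemma 1.** Let $q$ and $q_0$ be the densities of $N(m,c)$ and $N(0,\lambda)$, with $c\le\lambda$. Then

$$\int\frac{q^3}{q_0^2}=\frac{\lambda^{3/2}}{c\sqrt{3\lambda-2c}}\exp\Big(\frac{3m^2}{3\lambda-2c}\Big)\le\frac\lambda c\,e^{3m^2/\lambda}.$$

Multiplying over the coordinates and using (A1),

$$\log\mathbb EW_i^3\le\sum_{j\le D}\Big(\log\frac{\lambda_j}{\lambda_D}+\frac{3x_j^2}{\lambda_j}\Big)+\frac3{\Lambda^2}\sum_{j\le J}\frac{x_j^2}{\lambda_j}\le C_0D.$$

Let $V$ be centred Gaussian with coordinate variances $c_j$, and put $F(y)=\mathbb Er(y+V)$. Then $F\in\mathcal R_s$ and $Q_ir=F(m_i)$. Since $\sum_jc_j\lesssim h_n^2$, (1) gives $|F(x)-r(x)|\lesssim h_n^s$.

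Put $v=\Pi_Jx-m_0$, so that $\|v\|\lesssim h_n$. We have $|F(x)-F(m_0+v)|\lesssim T(J)$. By (1), both $F(m_0+v)-F(m_0)$ and $\Lambda(F(m_1)-F(m_0))$ are within $\|v\|^s$ of $\langle\nabla F(m_0),v\rangle$. □

**Proof of Lemma 2.** Let $\rho=T(k)/2$. We use Anderson's inequality, a Chernoff bound with parameter $1/(2\lambda_k)$, and $\log(1+y)\ge y/2$ on $[0,1]$. They give

$$\mathbb P(\|X-x\|\le\rho)\le\mathbb P(\|X_{>k}\|\le\rho)\le e^{-T(k)^2/(8\lambda_k)}\le e^{-ck}.$$

Choose $k\asymp\ell$ such that this is at most $n^{-2}$. Then $\rho\asymp h_n$.

Let $\psi$ be smooth, with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. For small $c$, the function $c\rho^s\psi(\|z-x\|^2/\rho^2)$ belongs to $\mathcal R_s$. With probability at least $1-1/n$ it vanishes at every $X_i$. Compare it with $r=0$, taking $p=1$ in both models. □

**Proof of Lemma 3.** Let $k=\lceil3\ell\rceil$, and identify the range of $\Pi_k$ with $\mathbb R^k$. Bounding the density and multiplying by the volume of a ball gives

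$$\mathbb P(\|\Pi_k(X_1-X_2)\|\le4\rho)\le\big(C\rho/\sqrt{k\lambda_k}\big)^k.$$

Take $\rho=c\sqrt{k\lambda_k}$, with $c$ so small that this is at most $e^{-k}\le n^{-3}$. Put

$$\omega=\kappa\rho/(2k)\asymp\omega_n,\qquad M=\omega^s/16.$$

Note that $2\omega\le\rho$.

*Step 1: random bumps.* Let $\Xi$ be a homogeneous Poisson process on $\mathbb R^k$ with mean count one in a ball of radius $\rho+2\omega$. The *core* of $y\in\Xi$ is

$$\{z:\ |z-y|\le\rho,\ \ |z-y'|>\rho+2\omega\ \text{ for all }y'\in\Xi\setminus\{y\}\}.$$

Distinct cores are at distance at least $2\omega$. Whether $z$ belongs to a core depends only on the points of $\Xi$ within $\rho+2\omega$ of $z$. This event has probability

$$\alpha=e^{-1}(1+2\omega/\rho)^{-k}\ge e^{-1-\kappa}=\pi/e^2.$$

By (B1), each nonempty core admits a function $\chi_y$ whose gradient is $4/\omega^2$-Lipschitz, which equals $1$ on the core, and which equals $0$ at distance $\omega$ or more from it. The gradient vanishes on both sets. Hence $|\chi_y|\le3$ and $\|\nabla\chi_y\|\le4/\omega$.

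With independent uniform signs $\varepsilon_y$, put

$$G(z)=M\sum_y\varepsilon_y\chi_y(\Pi_kz).$$

At most one term is nonzero at each point. Therefore $|G|\le3M$, $\|\nabla G\|\le4M/\omega$, and

$$\|\nabla G(z)-\nabla G(z')\|\le8M\min\{\omega^{-1},\omega^{-2}\|z-z'\|\}\le\tfrac12\|z-z'\|^{s-1}.$$

*Step 2: the alternatives.* Put

$$g=x_{>J}/\|x_{>J}\|,\qquad L(z)=\tfrac14\tanh\langle g,z\rangle,\qquad r=L+G.$$

For large $n$, $r\in\mathcal R_s$ and $r(x)\ge cT(J)-3M$.

Let $p_0=\pi+\alpha(1-\pi)/2$, and let $\theta(z)$ be the number

$$\frac{2p_0L(z)}{\alpha(1-\pi)M}$$

clipped to $[-1,1]$. Since $\alpha\ge\pi/e^2$, no clipping occurs when $|L(z)|\le(1-\pi)M/16$. Define

$$p(z)=\begin{cases}\dfrac{1+\pi}2-\varepsilon_y\dfrac{1-\pi}2\,\theta(z)&\text{if $\Pi_kz$ is in the core of $y$},\\[4pt]\pi&\text{if $\Pi_kz$ is in no core}.\end{cases}$$

Then $\pi\le p\le1$.

*Step 3: the mixture.* Let $\Omega$ be the event that the points $\Pi_kX_i$ are more than $4\rho$ apart and that $\max_i|\langle g,X_i\rangle|\le2\sqrt{\lambda_J\ell}$. Since $\operatorname{Var}\langle g,X\rangle\le\lambda_J$, we have $\mathbb P(\Omega^c)\le3/n$. If the constant in the hypothesis on $\lambda_J$ is small, then on $\Omega$ no $\theta(X_i)$ is clipped.

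Fix a design in $\Omega$, and fix $\Xi$. Let $I_i$ indicate that $\Pi_kX_i$ lies in a core. Each observation involves at most one sign, and different observations involve different signs. After averaging over the signs, the pairs $(\varrho_i,\varrho_iY_i)$ are thus independent, with

$$\mathbb E\varrho_i=\pi+I_i\frac{1-\pi}2,\qquad\mathbb E\varrho_iY_i=\Big(\pi+I_i\frac{1-\pi}2\Big)L(X_i)-I_i\frac{1-\pi}2M\theta(X_i).$$

The law of each pair is an affine function of these two numbers. It does not depend on the choice of the functions $\chi_y$.

Now average over $\Xi$. The $I_i$ depend on disjoint balls, so they are independent Bernoulli variables with mean $\alpha$. The pairs remain independent, and

$$\mathbb E\varrho_i=p_0,\qquad\mathbb E\varrho_iY_i=0.$$

This is exactly their law in the model $r=0$, $p=p_0$. The mixture is therefore within total variation $3/n$ of that model, which proves the lemma. □

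**A finite-dimensional reduction.** Assume (H.1a) and $\kappa\le\ell$. Put

$$J_*=\lceil\ell^{\,4+(4a+1)/(2a-1)}\rceil,\qquad Z=\Pi_{J_*}X,$$

so that $T(J_*)\lesssim\ell^{-2a-1/2}$. Define $\bar p$ and $\bar r$ by $\mathbb E(\varrho\mid Z)=\bar p(Z)$ and $\mathbb E(\varrho Y\mid Z)=\bar p(Z)\bar r(Z)$.

Given $Z$, the ratio $p(X)/\bar p(Z)$ has mean one and is at most $1/\pi$. Hölder's inequality with exponent $q=\max(2,\kappa)$ gives

$$|\bar r-r|\le\pi^{-1/q}\big(\mathbb E\|X_{>J_*}\|^q\big)^{1/q}\le e\sqrt q\,T(J_*).$$

Thus, on $\mathbb R^{J_*}$,

$$Z\sim N\big(0,\operatorname{diag}(\lambda_j)\big),\qquad\pi\le\bar p\le1,\qquad|\bar r-r|\lesssim\ell^{-2a}.\tag{A2}$$

In the proofs of Lemma 4 and Theorem 4, $Q$ denotes the marginal of $Q_0$ or $Q_1$ on $\mathbb R^{J_*}$. Its mean is $m$, and its density with respect to the law of $Z$ is $W$. Passing to the marginal changes $Q_ir$ by at most $T(J_*)$, and the proof of Lemma 1 applies to the marginals without change.

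Let $H_\gamma$, $\gamma\in\mathbb N^{J_*}$, be the orthonormal Hermite polynomials of $Q$. Put

$$w_j=1+2\log_+(j/D),\qquad|\gamma|=\sum_jw_j\gamma_j,\qquad\Gamma=\{\gamma:|\gamma|\le D\}.$$

Then

$$\begin{gathered}\#\Gamma\le e^D\prod_j(1-e^{-w_j})^{-1}\le e^{3D},\\ \max_jc_jw_j\lesssim\lambda_D,\qquad\sum_jc_jw_j\lesssim D\lambda_D,\qquad\max_jw_j\le D/2.\end{gathered}\tag{A3}$$

**Lemma A2.** *Let $\sqrt D\le\kappa\le D$. Let $\nu$ be a probability measure with*

$$d\nu/dQ\le2e^\kappa,\qquad\sum_{\gamma\in\Gamma\setminus\{0\}}\nu(H_\gamma)^2\le1.$$

*Let $f$ be a difference of two elements of $\mathcal R_s$, with $|Q(fH_\gamma)|\le n^{-2}$ for all $\gamma\in\Gamma$. Then $|\nu f-Qf|\lesssim\omega_n^s$.*

**Proof.** Use the coordinates $y_j=(z_j-m_j)/\sqrt{c_jw_j}$, in which $Q=N(0,\operatorname{diag}(1/w_j))$. Let $P_t$ be the semigroup with generator $\sum_j(\partial_j^2-w_jy_j\partial_j)$. It satisfies $P_tH_\gamma=e^{-t|\gamma|}H_\gamma$.

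*Step 1: a coupling.* Take $t=\kappa/D$ and $\nu_t=\nu P_t$. By (B2),

$$\mathcal W_2^2(\nu,\nu_t)\le t(\kappa+\log2)\lesssim\kappa^2/D.$$

Since $\sum_\gamma\nu(H_\gamma)^2\le2e^\kappa$,

$$\chi^2(\nu_t,Q)=\sum_{\gamma\ne0}e^{-2t|\gamma|}\nu(H_\gamma)^2\le1+2e^{\kappa-2tD}\le3.$$

Hence $\mathcal W_2^2(\nu_t,Q)\le6$, again by (B2). As $\kappa^2\ge D$, there is a coupling of $Z'\sim Q$ and $Z'+\Delta\sim\nu$ with

$$\mathbb E\sum_j\frac{\Delta_j^2}{c_jw_j}\lesssim\frac{\kappa^2}D.\tag{A4}$$

By (A3), this implies $\mathbb E\|\Delta\|^2\lesssim\omega_n^2$.

*Step 2: the gradient of $f$ is small.* Let $V$ be the gradient of $f$ in the coordinates $y$, and let $f_\gamma=Q(fH_\gamma)$. Write $\gamma-1_j$ for $\gamma$ with its $j$th entry lowered by one. Then

$$V_j=\sum_\gamma f_\gamma\sqrt{w_j\gamma_j}\,H_{\gamma-1_j}.$$

The indices in $\Gamma$ contribute at most $De^{3D}n^{-4}\le n^{-3}$ to $Q|V|^2$. For every other index, $|\gamma-1_j|\ge D/2$. Therefore

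$$Q|V|^2\le n^{-3}+(1-e^{-1/2})^{-2}\,Q|V-P_{1/D}V|^2.$$

Let $(Z_t)$ be the stationary diffusion, written in the original coordinates. By (A3),

$$\mathbb E\|Z_0-Z_{1/D}\|^2=2\sum_jc_j(1-e^{-w_j/D})\lesssim\lambda_D.$$

Jensen's inequality and the Hölder condition on $\nabla f$ give

$$Q|V-P_{1/D}V|^2\le\mathbb E|V(Z_0)-V(Z_{1/D})|^2\lesssim\lambda_D\cdot\lambda_D^{s-1}.$$

Thus $Q|V|^2\lesssim\lambda_D^s$.

*Step 3: conclusion.* By (1), (A4) and the Cauchy–Schwarz inequality,

$$|\nu f-Qf|\le|\mathbb E\langle\nabla f(Z'),\Delta\rangle|+2\mathbb E\|\Delta\|^s\lesssim\lambda_D^{s/2}\frac\kappa{\sqrt D}+\omega_n^s.$$

The first term is $O(\omega_n^s)$, because $\kappa/\sqrt D\ge1$ and $s>1$. □

**Proof of Lemma 4.** Let $S=e^{C_1D}$ with $C_1=\max(C_0,12)$, and take $\epsilon_0$ so small that $S\le n^{1/25}$. Then $\#\Gamma\le S^{1/4}$ and $e^\kappa\le S^{1/12}$, and $S$ exceeds a positive power of $n$.

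*Step 1: the functions to be balanced.* The vectors $(Q(rH_\gamma))_{\gamma\in\Gamma}$, $r\in\mathcal R_s$, lie in $[-1,1]^\Gamma$. Partition this cube into cubes of side $n^{-2}$, and pick one element of $\mathcal R_s$ for each cube that is met. Call the resulting set $\mathcal N$.

Let $\mathcal G$ consist of $\mathcal N$ and of the polynomials $H_\gamma$, $\gamma\in\Gamma$, clipped to $[-S,S]$. Then $1\in\mathcal G$ and $\log\#\mathcal G\lesssim S^{1/4}\ell$.

*Step 2: the estimator.* For $v:\mathbb R^{J_*}\to[0,e^\kappa]$, put

$$\nu_v=v\bar p\,Q,\qquad\widehat\nu_v(g)=\frac1n\sum_{i=1}^n\varrho_i\min\{W(Z_i),S^3\}\,v(Z_i)\,g(Z_i).$$

Define $\widehat\nu_v(Y)$ in the same way, with $Y_i$ in place of $g(Z_i)$.

Start from $v=0$. If some $g\in\mathcal G$ has $|\widehat\nu_v(g)-Qg|>2/S$, take the first such $g$ in a fixed order, and let $\sigma$ be the sign of the difference. Replace $v$ by $v-\sigma S^{-3}g$, clipped to $[0,e^\kappa]$, and repeat. When no such $g$ remains, output $\widehat\nu_v(Y)$. If this has not happened after $\lceil S^5\rceil$ updates, output $0$.

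*Step 3: concentration.* All weights $v$ that can arise lie in a deterministic set, and the number of pairs $(v,g)$ is at most $\exp(S^6)$. The summands are bounded by $S^5$. Truncating $W$ causes a bias of at most $S^2\,\mathbb EW^3/S^6\le S^{-3}$.

By Hoeffding's inequality, a given average deviates from its mean by more than $S^{-2}$ with probability at most $2\exp(-nS^{-14}/2)\le2\exp(-S^{11}/2)$. Hence, with probability $1-O(1/n)$, all these $v$ and all $g\in\mathcal G$ satisfy

$$|\widehat\nu_v(g)-\nu_v(g)|\le1/S,\qquad|\widehat\nu_v(Y)-\nu_v(\bar r)|\le1/S.$$

We work on this event.

*Step 4: termination.* Let $\Phi(v)=\int\bar p\,(v-1/\bar p)^2\,dQ$, so that $\Phi(0)\le e^\kappa\le S$. Clipping does not increase $\Phi$, because $1/\bar p\in[0,e^\kappa]$. At each update, $\sigma(\nu_v(g)-Qg)>1/S$. Therefore $\Phi$ decreases by at least

$$2S^{-3}S^{-1}-S^{-6}S^2=S^{-4}.$$

The procedure thus stops in time, with $|\nu_v(g)-Qg|\le3/S$ for every $g\in\mathcal G$.

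*Step 5: the error.* Put $\nu=\nu_v/\nu_v(1)$. Since $\nu_v(1)=1+O(1/S)$, we have $d\nu/dQ\le2e^\kappa$. Clipping $H_\gamma$ changes it by at most $1/S$ in $L^1(Q)$. So $|\nu(H_\gamma)|\lesssim e^\kappa/S$ for $\gamma\in\Gamma\setminus\{0\}$, and $\nu$ satisfies the hypotheses of Lemma A2.

Let $g\in\mathcal N$ represent the cube of $r$. Applying Lemma A2 to $r-g$,

$$|\nu r-Qr|\le|\nu g-Qg|+|(\nu-Q)(r-g)|\lesssim S^{-1}+\omega_n^s.$$

By (A2), the output differs from $\nu r$ by $O(\ell^{-2a})$. Finally, $\omega_n^s\gtrsim\lambda_D^{s/2}\gtrsim\ell^{-2a}$. □

**Proof of Theorems 1 and 2.** *Known propensity.* Under either form of (H.1), we can choose $J=n^{o(1)}$ with $J\ge D$ and $T(J)\lesssim h_n^s$. The average

$$\frac1n\sum_{k=1}^n\frac{\varrho_kW_i(X_k)Y_k}{p(X_k)}$$

is unbiased for $Q_ir$. Its variance is at most $e^{C_0D}/(n\pi)\le n^{-1/2}$. Insert it in (3). Lemmas 1 and 2 then give $R_n^*(\pi)\asymp h_n^s$.

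*Unknown propensity under (H.1a).* Choose $J$ with $\lambda_J\asymp\omega_n^{2s}/\ell$. Then

$$T(J)\asymp\lambda_J^{\frac{2a-1}{4a}}\asymp h_n^s\Big(\frac{\kappa^{2s}}{\ell^{s+1}}\Big)^{\frac{2a-1}{4a}}.\tag{A5}$$

If $\pi>1/2$, Lemma 2 gives the lower bound. Otherwise we combine Lemmas 2 and 3, noting that $\omega_n\lesssim h_n$.

For the upper bound we may assume $\kappa\ge\sqrt D$. Indeed, lowering $\pi$ enlarges the model, and (A5) is $o(h_n^s)$ when $\kappa\le\sqrt D$. Then $D\le J\le\ell^4$ for large $n$. By Lemmas 1 and 4, the risk of (3) is at most a constant times

$$h_n^s+T(J)+\Lambda\omega_n^s.$$

Since $\Lambda\omega_n^s\asymp\sqrt{J\lambda_J}\asymp T(J)$, Theorem 1 follows.

*Unknown propensity under (H.1b).* Now $\kappa$ is constant. The smallest $J$ allowed in Lemma 3 satisfies $\log J\asymp\log\ell$. Hence $T(J)\asymp h_n$, while $\omega_n^s=o(h_n)$. This gives $R_n(\pi)\gtrsim h_n$.

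For the upper bound, use the complete-case average with weights $W_0$. By Lemma A1 with $\varphi=1$, it is within a negative power of $n$ of $Q_0(pr)/Q_0(p)$, outside an event of polynomially small probability. This ratio differs from $r(x)$ by at most $\pi^{-1}\int\|z-x\|\,dQ_0\lesssim h_n$. □

**Proof of Theorem 3.** Put $A(z)=\varphi(x)^\top\varphi(z)$, and write $\|\cdot\|_q$ for the norm of $L^q(\mu)$. Then $\mu(A)=1$ and $\|A\|_2=|\varphi(x)|$.

Let $\varsigma$ be a function with $|\varsigma|\le1$ that is $\mu$-orthogonal to all products $\varphi_i\varphi_k$, including those with $\varphi_0=1$. Take $p=(3+\varsigma)/4$. The population Gram matrix is then $\frac34I$. So the population value of (2) at the regression operator $f$ is

$$\mu(Af)+\tfrac13\mu(\varsigma Af).$$

By Lemma A1 and (H.3), the unclipped estimator is within $\|A\|_2n^{-\epsilon/3}$ of this value, with probability tending to one uniformly.

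For (i) and (ii) we may assume $\Delta_n<1/8$. Let $f\in\mathcal R_s$ with $|f|\le1/2$. With probability at least $3/4$, the error is at most $4\Delta_n<1/2$, and clipping is then inactive. Comparing $\varsigma$ with $\varsigma=0$ gives

$$|\mu(Af)-f(x)|\le\Delta',\qquad|\mu(\varsigma Af)|\le6\Delta',\qquad\Delta':=4\Delta_n+\|A\|_2n^{-\epsilon/3}.\tag{A6}$$

We will use the test function

$$f^J(z)=\tfrac12\tanh\langle g,z\rangle,\qquad g=x_{>J}/\|x_{>J}\|,$$

which satisfies $f^J(x)\asymp T(J)$.

*Part (i).* Hölder's inequality and (H.3) give $\|A\|_2\le n^{o(1)}\|A\|_1$. Hence the probability measure $\mu'=|A|\mu/\|A\|_1$ satisfies

$$\int(d\mu'/dP)^2\,dP\le n.\tag{A7}$$

Let $\mathcal V$ be the span of the functions $\varphi_i\varphi_k/A$ in $L^1(\mu')$. Its dimension $d'$ is bounded. By $L^1$–$L^\infty$ duality, the second bound in (A6) implies

$$\|A\|_1\operatorname{dist}_{L^1(\mu')}(f,\mathcal V)\le6\Delta'.\tag{A8}$$

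Put $u=\ell^{-a}$, $k=\lceil\ell\rceil+d'$ and $f_j(z)=\frac12\tanh z_j$ for $k<j\le2k$. We claim that some $f_j$ is at distance at least $cu$ from $\mathcal V$.

Suppose instead that each $f_j$ is within $\eta u$ of some $\psi_j\in\mathcal V$. Among the $\psi_j$, choose a basis $(\psi_i)_{i\in I}$ of their span with maximal determinant in absolute value. By Cramer's rule, $\psi_j=\sum_{i\in I}c_{ji}\psi_i$ with $|c_{ji}|\le1$. Let $k'=k-\#I\ge\ell$. By Markov's inequality, the event

$$\sum_{j\notin I}\Big|f_j-\sum_{i\in I}c_{ji}f_i\Big|\le2(d'+1)\eta uk'$$

has $\mu'$-probability at least $1/2$.

Under $P$, the $f_j$ are independent, with densities at most $C/u$. Condition on $(f_i)_{i\in I}$ and use the volume of an $\ell^1$ ball. This shows that the same event has $P$-probability at most $(C\eta)^{k'}$. For a small constant $\eta$ this contradicts (A7), which proves the claim.

Now (A8) gives $\|A\|_1u\lesssim\Delta'$. Since $\|A\|_2n^{-\epsilon/3}=o(\|A\|_1u)$, we obtain $\|A\|_1u\lesssim\Delta_n$ and $\Delta'\lesssim\Delta_n$.

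By (A7), $\mathrm{KL}(\mu'\|P)\le\ell$. The entropy inequality therefore gives $\int|\langle g,z\rangle|\,d\mu'\lesssim\sqrt{\lambda_J\ell}$. Choose $J$ with $\lambda_J\asymp u^2/\ell$, and apply the first bound in (A6) to $f^J$:

$$h_n^{1+1/(2a)}\asymp T(J)\lesssim\Delta'+\|A\|_1\sqrt{\lambda_J\ell}\lesssim\Delta_n.$$

*Part (ii).* Here $\mu$ is Gaussian, with independent coordinates whose means and variances are

$$\tilde m_j=\frac{\lambda_jx_j}{\lambda_j+b^2},\qquad\tilde c_j=\frac{\lambda_jb^2}{\lambda_j+b^2}.$$

Moreover, $n\ge\sup W\ge\prod_j(1+\lambda_j/b^2)^{1/2}$. Thus, with $k=\lceil3\ell\rceil$, every $j>k$ satisfies $\lambda_j<b^2$ and $\tilde c_j\asymp\lambda_j$.

Write $A=1+\sigma\xi$, where $\sigma\ge0$ and $\xi$ is an affine function that is standard normal under $\mu$. Consider the span of the standardized coordinates with indices $k<j\le3k+1$. In it, choose $2k$ orthonormal variables orthogonal to $\xi$, and arrange them as $U,U'\in\mathbb R^k$. Put

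$$f=c\,h_n^s\,\frac{\langle U,U'\rangle}{k+|U|^2+|U'|^2},\qquad\varsigma=\operatorname{sign}(\xi)\operatorname{sign}\langle U,U'\rangle.$$

The affine map $z\mapsto(U,U')/\sqrt k$ has Lipschitz constant $O(1/h_n)$. Hence $\|\nabla f\|\lesssim ch_n^{s-1}$ and $\|\nabla^2f\|\lesssim ch_n^{s-2}$, so $f\in\mathcal R_s$ for small $c$.

The function $\varsigma$ is odd in each of $\xi$, $U$ and $U'$. It is therefore orthogonal to every product of two affine functions. Also,

$$\mu(\varsigma Af)=\sigma\,\mu|\xi|\;\mu|f|\asymp\sigma h_n^s/\sqrt\ell.$$

Since $\|A\|_2\le1+\sigma$, (A6) shows that both $\sigma h_n^s/\sqrt\ell$ and $\Delta'$ are $O(\Delta_n+n^{-\epsilon/3})$.

Choose $J$ with $\lambda_J\asymp h_n^{2s}/\ell$. Then $\lambda_J/b^2\to0$, so $\langle g,\tilde m\rangle=o(T(J))$. Furthermore,

$$|\mu(Af^J)|\le|\langle g,\tilde m\rangle|+(1+\sigma)\sqrt{\lambda_J}=o(T(J))+O(\Delta_n).$$

The first bound in (A6) now yields $\Delta_n\gtrsim T(J)\asymp h_n^{s-(s-1)/(2a)}$.

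*Part (iii).* We have

$$\log\sup W=\frac12\sum_j\Big(\log\Big(1+\frac{\lambda_j}{b^2}\Big)+\frac{x_j^2}{\lambda_j+b^2}\Big)\le CD,$$

with $C$ independent of $\epsilon_0$. So (H.3) holds.

Let $\theta=\sum_{j\le J}(x_j/\lambda_j)e_j$. Then $\tilde c_j\theta_j=x_j-\tilde m_j$ for $j\le J$. It follows that $A=1+\langle\theta,z-\tilde m\rangle$, because this function lies in the span of $1$ and $\beta$, has mean one, and is orthogonal to $\beta$. In particular, $\|A\|_2^2\lesssim J$.

Put $F(y)=\int r(y+z-\tilde m)\,d\mu(z)$. Gaussian integration by parts gives

$$\mu(Ar)=F(\tilde m)+\langle\nabla F(\tilde m),\Pi_J(x-\tilde m)\rangle.$$

By (A1), $\|x-\tilde m\|^2+\sum_j\tilde c_j\lesssim h_n^2$. Hence (1) gives $|\mu(Ar)-r(x)|\lesssim h_n^s+T(J)\lesssim h_n^s$. Lemma A1 shows that the sampling error is polynomially small outside an event of polynomially small probability. □

**Proof of Theorem 4.** Work in the model (A2). Let $\varphi$ consist of $1$ and the first $J$ coordinates standardized under $Q$. By Lemma 1,

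$$\mathbb E[W^2|\varphi|^4]\le(\mathbb EW^3)^{1/2}(Q|\varphi|^8)^{1/2}\lesssim e^{C_0D}J^2.$$

Lemma A1 therefore allows us to replace the fitted affine function by the minimizer $L$ of $Q(\bar p(\bar r-L)^2)$. The error and the exceptional probability are polynomially small.

Let $L_0(z)=Qr+\langle\Pi_JQ(\nabla r),z-m\rangle$. By (B3) and the Hölder condition,

$$\|r-L_0\|_{L^2(Q)}^2\le2\lambda_D\,Q\|\nabla r-Q(\nabla r)\|^2+2\lambda_J\lesssim\lambda_Dh_n^{2s-2}\asymp h_n^{2s}/D.$$

The definition of $L$ gives

$$\|L-\bar r\|_{L^2(Q)}\le\pi^{-1/2}\|L_0-\bar r\|_{L^2(Q)}.$$

Since $L(m)=QL$, it follows from (A2) that $|L(m)-Qr|\lesssim h_n^s/\sqrt D$. Finally, $\Lambda\asymp D^{(s-1)/2}\lesssim\sqrt D$ and $T(J)\asymp h_n^s$. Lemma 1 completes the proof. □

**Proof of Theorem 5.** Estimators are bounded, so polynomially small changes in total variation do not affect the rates. Replacing $n$ by a fixed positive power of $n$ does not affect them either.

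Keep $N=\lfloor n^{\tau/(2+2\tau)}\rfloor$ observations at spacing $\lfloor n/N\rfloor$. By the definition of absolute regularity, applied successively, their law is within $O(N(n/N)^{-\tau})=O(n^{-\tau/2})$ of that of an independent sample. We may therefore assume independence, and we call the sample size $n$ again.

Let $\widehat\Sigma$ be the empirical covariance of the first half of the covariates. With probability $1-O(n^{-1/3})$,

$$\|\widehat\Sigma-\Sigma\|_{\mathrm{HS}}\le n^{-1/3}.$$

Condition on such a first half. Use the eigenvectors of $\widehat\Sigma$ as coordinates, and let $\widehat\Pi$ be the projection on the first $J_*$ of them.

By Weyl's inequality, $\widehat\lambda_j\sim\lambda_j$ uniformly for $j\le J_*$. For large $k\le J_*$,

$$\langle x,(\widehat\Sigma+\widehat\lambda_k)^{-1}x\rangle\le2\langle x,(\Sigma+\widehat\lambda_k)^{-1}x\rangle\lesssim k.$$

In the new coordinates, this gives $\sum_{j\le k}x_j^2/\widehat\lambda_j\lesssim k$ and $\|x_{>k}\|^2\lesssim k\widehat\lambda_k$. The constants depend only on (H.1a). These are the only properties of $x$ used in Lemmas 1 and 4 and in Theorem 4.

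Now use $\lfloor n^{1/4}\rfloor$ observations from the second half, with $Z=\widehat\Pi X$. After standardization by $\operatorname{diag}(\widehat\lambda_j)$, the covariance of $Z$ is within $n^{-1/4}$ of the identity in Hilbert–Schmidt norm. By Pinsker's inequality, replacing the law of $Z$ by $N(0,\operatorname{diag}(\widehat\lambda_j))$ changes the law of this subsample by $O(n^{-1/8})$.

Given $Z=z$, the residual $X-Z$ is Gaussian. Since $(I-\widehat\Pi)\widehat\Sigma\widehat\Pi=0$, its mean has norm $O(n^{-1/4}\|z\|)$. Its covariance has trace at most $T(J_*)^2+2J_*n^{-1/3}$. The argument leading to (A2) therefore gives $|\bar r(z)-r(z)|\lesssim\ell^{-2a}$ for $\|z\|\le\ell$.

The remaining values of $z$ have probability $O(e^{-c\ell^2})$. For them we may replace the conditional law of the response by one with mean $r(z)$. The subsample is thus polynomially close in total variation to a sample from (A2), with eigenvalues $\widehat\lambda_j$. Both upper bounds were proved in that model. □

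## Appendix B

**(B1) Extension theorem of Wells [25].** Let $E$ be a closed subset of a Hilbert space. Let $f:E\to\mathbb R$ satisfy $|f(y)-f(z)|\le L\|y-z\|^2/4$ for all $y,z\in E$. Then $f$ has a differentiable extension whose gradient is $L$-Lipschitz and vanishes on $E$.

**(B2) Transport and entropy.** Let $Q=N(0,\operatorname{diag}(1/w_j))$ on $\mathbb R^k$, with all $w_j\ge1$. Let $P_t$ have generator $\sum_j(\partial_j^2-w_jy_j\partial_j)$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. Every probability measure $\nu$ with $\mathrm{KL}(\nu\|Q)<\infty$ satisfies

$$\mathcal W_2^2(\nu,\nu P_t)\le t\,\mathrm{KL}(\nu\|Q),\qquad\mathcal W_2^2(\nu,Q)\le2\,\mathrm{KL}(\nu\|Q)\le2\chi^2(\nu,Q).$$

The first bound holds because the squared speed of $t\mapsto\nu P_t$ is at most the rate at which its relative entropy decreases [26,27]. The second is Talagrand's inequality [28].

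**(B3) Gaussian Poincaré inequality [29].** If $Q$ has independent Gaussian coordinates with variances $c_j$, and $f$ is Lipschitz, then $\operatorname{Var}_Qf\le\sum_jc_j\,Q((\partial_jf)^2)$.

## References

1. Baghli, Y.; Bouanani, O.; Bouzebda, S. Local linear regression for functional ergodic data with missing at random responses. *Mathematics* **2025**, *13*, 3941.
2. Ferraty, F.; Vieu, P. *Nonparametric Functional Data Analysis*; Springer: New York, 2006.
3. Barrientos-Marin, J.; Ferraty, F.; Vieu, P. Locally modelled regression and functional data. *J. Nonparametr. Stat.* **2010**, *22*, 617–632.
4. Baíllo, A.; Grané, A. Local linear regression for functional predictor and scalar response. *J. Multivar. Anal.* **2009**, *100*, 102–111.
5. Berlinet, A.; Elamine, A.; Mas, A. Local linear regression for functional data. *Ann. Inst. Statist. Math.* **2011**, *63*, 1047–1075.
6. Ferraty, F.; Nagy, S. Scalar-on-function local linear regression and beyond. *Biometrika* **2022**, *109*, 439–455.
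7. Mas, A. Lower bound in regression for functional data by representation of small ball probabilities. *Electron. J. Stat.* **2012**, *6*, 1745–1778.
8. Meister, A. Optimal classification and nonparametric regression for functional data. *Bernoulli* **2016**, *22*, 1729–1744.
9. Chagny, G.; Roche, A. Adaptive estimation in the functional nonparametric regression model. *J. Multivar. Anal.* **2016**, *146*, 105–118.
10. Jirak, M.; Kneip, A.; Meister, A.; Pahl, M. Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.
11. Adcock, B.; Maier, G.; Parhi, R. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805.
12. Liu, Y. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.
13. Fan, J. Design-adaptive nonparametric regression. *J. Amer. Statist. Assoc.* **1992**, *87*, 998–1004.
14. Efromovich, S. Nonparametric regression with responses missing at random. *J. Statist. Plann. Inference* **2011**, *141*, 3744–3752.
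15. Müller, U.U.; Schick, A. Efficiency transfer for regression models with responses missing at random. *Bernoulli* **2017**, *23*, 2693–2719.
16. Ferraty, F.; Sued, M.; Vieu, P. Mean estimation with data missing at random for functional covariables. *Statistics* **2013**, *47*, 688–706.
17. Ling, N.; Liang, L.; Vieu, P. Nonparametric regression estimation for functional stationary ergodic data with missing at random. *J. Statist. Plann. Inference* **2015**, *162*, 75–87.
18. Robins, J.M.; Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **1997**, *16*, 285–319.
19. Robins, J.; Tchetgen Tchetgen, E.; Li, L.; van der Vaart, A. Semiparametric minimax rates. *Electron. J. Stat.* **2009**, *3*, 1305–1321.
20. Lee, J.R.; Naor, A. Extending Lipschitz functions via random metric partitions. *Invent. Math.* **2005**, *160*, 59–95.
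21. Hirshberg, D.A.; Wager, S. Augmented minimax linear estimation. *Ann. Statist.* **2021**, *49*, 3206–3227.
22. Trevisan, L.; Tulsiani, M.; Vadhan, S. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proceedings of the 24th IEEE Conference on Computational Complexity*, 2009; pp. 126–136.
23. Kim, M.P.; Kern, C.; Goldwasser, S.; Kreuter, F.; Reingold, O. Universal adaptability: Target-independent inference that competes with propensity scoring. *Proc. Natl. Acad. Sci. USA* **2022**, *119*, e2108097119.
24. Adcock, B.; Griebel, M.; Maier, G. The sample complexity of learning Lipschitz operators with respect to Gaussian measures. arXiv:2410.23440.
25. Wells, J.C. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.* **1973**, *8*, 135–152.
26. Otto, F.; Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **2000**, *173*, 361–400.
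27. Ambrosio, L.; Gigli, N.; Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed.; Birkhäuser: Basel, 2008.
28. Talagrand, M. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **1996**, *6*, 587–600.
29. Bogachev, V.I. *Gaussian Measures*; American Mathematical Society: Providence, 1998.
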